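# When and why an unbalanced loss stops PINNs from training: Sharp laws for the tanh neural tangent kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mismatch between the residual and boundary terms of the loss is a standard explanation for the failure of physics-informed neural networks (PINNs). A mismatch by a factor $D$ moves each eigenvalue of the neural tangent kernel (NTK) by at most that factor, which suggests that it slows training by at most that factor. We determine its true cost for infinitely wide tanh networks of any depth. For $-\Delta u+Vu=0$, the time needed to reach a fixed accuracy is polynomial in $D$ if and only if $V$ is of Gevrey class $3/2$. If $V$ has Sobolev regularity $s$, the time is exponential in a power of $D$, and the sharp power is $1/(3s)$. For linear equations of any order with a material interface, we compute the limit of the training trajectory with explicit constants. The network solves the equation with the wrong boundary data, and the error depends on $D$ and the training time $t$ only through $D/(\log t)^{3/2}$. As a consequence, NTK trace weighting can accelerate training exponentially. We show that it can also slow training exponentially, and that weights taken from the stability constants of the equation avoid both failures.

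## 1 Introduction

A physics-informed neural network [2] is trained on a weighted sum of two errors, one in the differential equation and one in the boundary condition. Wang, Yu and Perdikaris [1], following [3], traced many training failures to an imbalance between the two. They derived the NTK [4] of a PINN, observed that its residual block can be much larger than its boundary block, and proposed weights that equalize the traces of the blocks. In their experiments this reduced the error by two orders of magnitude. Their explanation is that the smaller block has proportionally smaller eigenvalues and so converges proportionally more slowly.

This leaves a basic question open: how much training time does a given imbalance cost? Later work has established the kernel limit for deep networks [5], proved convergence of trace weighting under a lower bound on the smallest kernel eigenvalue [6], and related training speed to conditioning [7]. Boundary weights have been derived from stability estimates for minimizers of the loss [8], as in least-squares finite elements [9]. Luo and Zhou [10] showed that a jump in a divergence-form coefficient makes the residual encode a different equation. The failures studied here are of another kind, since our losses are consistent and training does eventually converge. On the side of spectral bias, the Fourier decay of tanh was used in [12], and [11] gives upper bounds on the spectrum of the tanh kernel on the sphere. To our knowledge, none of these works determines how the time to reach the solution depends on the imbalance.

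We show that imbalance and spectral bias compound. An overweighted residual makes the network reject any function that is not an extremely accurate solution. Such accuracy requires high frequencies, and high frequencies take exponentially long to learn. Our contributions are as follows.

- We identify the frequencies that a tanh network can reach by time $t$ at each point of space. The constant is sharp and does not depend on depth (Theorem 2.1).
- We characterize the potentials for which imbalance has polynomial cost, and find the sharp exponent of the cost for every potential in our model class (Theorem 4.1).
- We compute the wrong solution that an unbalanced PINN produces in the presence of an interface (Theorem 5.1).
- We prove that the algorithm of [1] can gain, and can lose, an exponential factor (Section 6).

Sections 2 and 3 set up the kernel and the training dynamics. Section 4 explains when imbalance is harmful and Section 5 explains why. Section 6 treats the choice of weights. The longer proofs are in the appendices.

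## 2 Infinitely wide tanh networks

We use the network of [1], with $L\ge1$ hidden layers, activation $\sigma=\tanh$, the NTK parameterization, and independent $\mathcal N(0,1)$ weights and biases. Its limiting kernel $\Theta=\Theta^{(L)}$ on $\mathbb R^d$ is defined by $\Sigma^{(0)}=\Theta^{(0)}=x\cdot x'+1$ and
$$
\Sigma^{(h)}=\mathbb E[\sigma(z_h(x))\sigma(z_h(x'))]+1,\qquad
\dot\Sigma^{(h)}=\mathbb E[\sigma'(z_h(x))\sigma'(z_h(x'))],\qquad
\Theta^{(h)}=\Sigma^{(h)}+\dot\Sigma^{(h)}\Theta^{(h-1)}.
$$
Here $z_h$ is a centered Gaussian process with covariance $\Sigma^{(h-1)}$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$.

A function belongs to the Gevrey class $G^\kappa$ if $|\partial^\alpha F|\le C^{|\alpha|+1}|\alpha|!^\kappa$ on compact sets. For compactly supported $F$ this is equivalent to $|\hat F(\xi)|\le Ce^{-c|\xi|^{1/\kappa}}$. A *cutoff* is a compactly supported $G^{5/4}$ function with values in $[0,1]$. We write $\Pi_{<n}$ and $\Pi_{\ge n}$ for the projections onto the frequencies $|\xi|<n$ and $|\xi|\ge n$. Norms without a subscript are $L^2$ norms.

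Define a pair of dual norms and a cost function by
$$
\|\xi\|_x^2=|\xi|^2+(x\cdot\xi)^2,\qquad |v|_x^2=|v|^2-\frac{(x\cdot v)^2}{1+|x|^2},\qquad I(n)=\frac32(\pi n)^{2/3}.
$$
Our first theorem says that oscillating at frequency $\xi$ near $x$ costs a squared $\mathcal H$-norm of $\exp((1+o(1))I(\|\xi\|_x))$.

**Theorem 2.1.** *The following hold at every depth $L$, for all $u\in\mathcal H$ and $n\ge1$.*

*(a) For each compact set $K$ and $\varepsilon>0$ there is $C$ such that, for $x\in K$, $|v|=1$ and $j\ge0$,*
$$
|\partial_v^ju(x)|\le C\Big((1+\varepsilon)\tfrac{2\sqrt2}{\pi}|v|_x\Big)^j\,j!^{3/2}\,\|u\|_{\mathcal H}.
$$

*(b) For each cutoff $\chi$, $\|\Pi_{\ge n}(\chi u)\|_{H^2}\le Ce^{-cn^{2/3}}\|u\|_{\mathcal H}$. Given $y$ and $\varepsilon>0$, if $\chi$ is supported close enough to $y$, then*
$$
\int_{\|\xi\|_y\ge n}|\widehat{\chi u}|^2\,d\xi\le Ce^{-(1-\varepsilon)I(n)}\|u\|_{\mathcal H}^2.\tag{2.1}
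$$

*(c) There is a positive real-analytic function $m$ with the following property. Fix $y\in\mathbb R^d$ and $r,\Lambda>0$. For every real $F\in L^2(\mathbb R^d)$ with $\hat F$ supported in $\{\|\xi\|_y\le n\}$ there is $\tilde F$ such that*
$$
\|m\tilde F\|_{\mathcal H}^2\le Ce^{(1+3r+3r^2)I(n)}\|F\|^2,\tag{2.2}
$$
$$
\sup_{|x-y|\le r}|\partial^\alpha(\tilde F-F)|\le C_\alpha e^{-\Lambda n^{2/3}}\|F\|,\tag{2.3}
$$
$$
\sup_{|x-y|\ge r}|\partial^\alpha\tilde F|\le C_\alpha n\sup_{|x-y|\ge r/2}|\partial^\alpha F|+C_\alpha e^{-n}\|F\|.\tag{2.4}
$$

*Proof.* See Appendix A. ∎

## 3 Physics-informed neural networks with a weighted loss

Consider a linear problem $\mathcal Lu=f$ in a bounded Lipschitz domain $\Omega$, with boundary condition $\mathcal Bu=g$ and solution $u^*$. Initial conditions count as boundary conditions. The data satisfy $f\in L^2(\Omega)$ and $g\in Y$, where $Y$ is a finite sum of $L^2$ spaces on parts of $\partial\Omega$. The loss is
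$$
\ell(u)=\frac{\lambda_r}2\|\mathcal Lu-f\|^2+\frac{\lambda_b}2\|\mathcal Bu-g\|^2.
$$
Up to normalization, this is the expected loss when the collocation points are resampled. In the infinite-width limit, training is the gradient flow of $\ell$ in $\mathcal H$:
$$
\dot u_t=-\lambda_r\mathcal L^*(\mathcal Lu_t-f)-\lambda_b\mathcal B^*(\mathcal Bu_t-g),\qquad u_0=0.\tag{3.1}
$$
Adjoints are taken with respect to $\mathcal H$. Applying $\mathcal B$ and $\mathcal L$ gives the NTK system of [1], with blocks $K_{uu}=\mathcal B\mathcal B^*$ and $K_{rr}=\mathcal L\mathcal L^*$. As in the spectral analysis of [1], we start from zero output. All our results concern (3.1).

A common factor in the weights only rescales time, so we set $\max(\lambda_r,\lambda_b)=1$.

**Definition 3.1.** The *imbalance* is $D=\lambda_r/\lambda_b$. The rescaled loss and the *training time* are
$$
E_D(u)=D\|\mathcal Lu-f\|^2+\|\mathcal Bu-g\|^2,\qquad T_\delta(D)=\inf\{t\ge3:\|u_t-u^*\|_{L^2(\Omega)}\le\delta\}.
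$$
The restriction $t\ge3$ only serves to make $\log\log T_\delta$ positive.

**Lemma 3.2.** *For all $v\in\mathcal H$ and $t>0$,*
$$
E_D(u_t)\le E_D(v)+\max(1,D)\,\frac{\|v\|_{\mathcal H}^2}{t},\tag{3.2}
$$
$$
\|u_t\|_{\mathcal H}^2\le\frac t2\big(\|f\|^2+\|g\|^2\big).\tag{3.3}
$$
*The second bound also holds for time-dependent weights in $[0,1]$.*

*Proof.* By convexity, $\frac d{dt}\frac12\|u_t-v\|_{\mathcal H}^2\le\ell(v)-\ell(u_t)$. Integrating and using that $\ell(u_t)$ decreases gives (3.2). For (3.3), pair (3.1) with $u_t$ and use $-\langle a-b,a\rangle\le\|b\|^2/4$. ∎

These standard inequalities are all that we use about the dynamics.

## 4 When imbalance is harmful

Our model problem is
$$
-\Delta u+Vu=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\partial\Omega.\tag{4.1}
$$
Here $\Omega\subset\mathbb R^d$ is smooth and connected, and $V\ge0$ is any bounded measurable function with compact support in $\Omega$. We have the usual estimate
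$$
\|v\|_{L^2(\Omega)}\le C\big(\|\mathcal Lv\|+\|v\|_{L^2(\partial\Omega)}\big),\tag{4.2}
$$
which also defines $u^*$ for $g\in L^2(\partial\Omega)$. Let $s(V)=\sup\{s\ge0:V\in H^s\}\in[0,\infty]$.

**Theorem 4.1.** *Let $g\ge0$ and $g\ne0$. There is $\delta_0>0$ such that the following hold for every $\delta\in(0,\delta_0)$ as $D\to\infty$.*

*(i) If $V\in G^\kappa$ for some $\kappa<3/2$, then $T_\delta(D)\le D^{1+o(1)}$.*

*(ii) For $\kappa\ge3/2$, we have $\log T_\delta(D)=O((\log D)^{2\kappa/3})$ if and only if $V\in G^\kappa$. In particular,*
$$
T_\delta(D)\le D^{O(1)}\quad\Longleftrightarrow\quad V\in G^{3/2}.
$$

*(iii) For every $V$,*
$$
\limsup_{D\to\infty}\frac{\log\log T_\delta(D)}{\log D}=\frac1{3\,s(V)}.
$$

*The upper bounds on $T_\delta$ also hold for arbitrary $g$ and with a source $f\in G^{5/4}(\mathbb R^d)$.*

*Proof.* See Appendix B. ∎

Part (i) covers the Poisson examples of [1] and confirms the eigenvalue heuristic for them. Part (ii) shows that the heuristic already fails for some $C^\infty$ potentials. The accuracy $\delta$ is fixed throughout, and the balanced flow reaches it in a fixed time. The growth of $T_\delta$ is therefore due entirely to the weights.

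**Remark 4.2.** By the min-max principle, imbalance changes each eigenvalue of the weighted kernel by a factor between $1/D$ and $1$. There is no conflict with Theorem 4.1, because the weights also change the eigenvectors. Almost all of the solution can move onto eigenvectors with exponentially small eigenvalues.

## 5 Why imbalance is harmful

We now find what the network does during the delay, for equations of any type. Let $\rho$ be a smooth function with $\nabla\rho\ne0$ on $\{\rho=0\}$. Assume that $\partial\Omega$ meets this hypersurface in a set of zero surface measure. Let $\Gamma=\Omega\cap\{\rho=0\}$, with unit normal $\nu$ pointing into $\{\rho>0\}$, and consider
$$
\mathcal L=P+\mathbf 1_{\rho>0}\,Q,\qquad f=f_0+\mathbf 1_{\rho>0}f_1.
$$
The functions $f_0,f_1$ and the coefficients of $P,Q$ are real and smooth on $\mathbb R^d$. The operator $P$ has order $k\ge1$, and its principal symbol satisfies $p(x,\nu)\ne0$ on $\Gamma$. The operators $Q$ and $\mathcal B$ have order less than $k$, and $\mathcal B$ has bounded coefficients. Put
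$$
\|\varphi\|_\Gamma^2=\int_\Gamma|\varphi|^2\sqrt{1+(x\cdot\nu)^2}\,dS.
$$

Let $\mathcal P$ be the space of functions in $C^{k-1}(\mathbb R^d)$ that are smooth up to $\{\rho=0\}$ from each side. Let $\mathcal S=\{v\in\mathcal P:\mathcal Lv=f\text{ in }\Omega\}$. We assume that the problem is well posed in the following sense.

- **(W1)** $\|v\|_{L^2(\Omega)}+\|Qv\|_\Gamma\le C(\|\mathcal Lv\|+\|\mathcal Bv\|)$ for all $v\in\mathcal P$.
- **(W2)** $\mathcal B\mathcal S$ is dense in $Y$.

The maps $\mathcal Bv\mapsto v$ and $\mathcal Bv\mapsto(Qv-f_1)|_\Gamma$, for $v\in\mathcal S$, then extend to continuous affine maps $U:Y\to L^2(\Omega)$ and $J:Y\to L^2(\Gamma)$. Thus $U(h)$ is the exact solution with boundary data $h$, and $u^*=U(g)$. For $\mu\ge0$ define
$$
h_\mu=\operatorname*{argmin}_{h\in Y}\Big\{\|h-g\|^2+\mu\|J(h)\|_\Gamma^2\Big\},\qquad\text{and let}\qquad \mu(D,t)=D\Big(\frac3{2\log t}\Big)^{3/2}.\tag{5.1}
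$$

**Theorem 5.1.** *Assume (W1) and (W2). At every depth the following hold.*

*(i) If $D\to\infty$ and $\mu(D,t)\to\mu\in[0,\infty)$, then $u_t\to U(h_\mu)$ in $L^2(\Omega)$.*

*(ii) Suppose that $f_0=f_1=0$ and that $J$ is injective. If $D\to\infty$ and $\mu(D,t)\to\infty$, then $u_t\to0$ in $L^2(\Omega)$.*

*(iii) If $D$ is fixed and $g\in\mathcal B\mathcal S$, then $E_D(u_t)/\mu(D,t)\to\|J(g)\|_\Gamma^2$ as $t\to\infty$.*

*Proof.* See Appendix C. ∎

The reason is as follows. At time $t$ the network has reached the frequencies $\|\xi\|_x\le n$, where $I(n)=\log t$. A unit jump has squared norm $1/(\pi n)$ above frequency $n$, and this part of the residual cannot be cancelled. The network can reduce it only by making the jump $J$ smaller, and it gives up the boundary condition to do so. The effect resembles locking in finite element methods [13].

Formula (5.1) shows that weights act on the exponent of the training time. Multiplying $D$ by $8$ is compensated by replacing $t$ with $t^4$.

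**Example 5.2 (a closed form).** Take $u'+\mathbf 1_{x>0}u=0$ on $(-1,1)$ with $u(-1)=1$. Then $U(h)=hu^*$ and $J(h)=h$. Hence, as $D\to\infty$,
$$
\sup_{t\ge3}\Big\|u_t-\frac{u^*}{1+\mu(D,t)}\Big\|\to0.
$$
The time $T$ needed for a relative error $\delta\in(0,1)$ satisfies $\log T\sim\frac32\big((1-\delta)D/\delta\big)^{2/3}$.

**Example 5.3 (transport).** Take $\mathcal L=\partial_1+\partial_2+\mathbf 1_{x_1>1/2}$ on the unit square, with $f=0$ and inflow data. Integration along characteristics gives (W1). The solutions $F(x_1-x_2)e^{-(x_1-1/2)_+}$ with $F$ smooth give (W2). Minimizing (5.1) pointwise shows that the inflow data are damped exactly on the characteristics that will later cross the interface. The network is therefore wrong upstream of the obstacle as well as downstream.

**Example 5.4 (an inclusion).** Take (4.1) with $V=\mathbf 1_{\mathcal O}$, where $\mathcal O\Subset\Omega$ is a smooth nonempty domain. Then (W1) follows from (4.2) and interior regularity, and (W2) follows from piecewise smoothness of solutions with smooth data. If $J(h)=0$, then $U(h)$ vanishes on $\partial\mathcal O$ and hence in $\mathcal O$. By unique continuation it vanishes in $\Omega$, so $h=0$ by Green's formula. Thus $J$ is injective. Since $h_\mu\to g$ as $\mu\to0$, Theorem 5.1 gives
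$$
\log T_\delta(D)\asymp D^{2/3}\qquad\text{for every }g\ne0\text{ and }0<\delta<\|u^*\|.\tag{5.2}
$$
At all times with $\log t=o(D^{2/3})$ the network predicts the trivial solution.

## 6 Practical insights

Algorithm 1 of [1] chooses weights with
$$
\lambda_r/\lambda_b=\operatorname{Tr}K_{uu}/\operatorname{Tr}K_{rr}.\tag{6.1}
$$
For a linear problem at infinite width, these weights are constant in time.

**Corollary 6.1.** *Multiply the equation of Example 5.4 by a constant $M\to\infty$. With unit weights, $\log T_\delta\asymp M^{4/3}$. With the weights (6.1), $T_\delta$ stays bounded.*

*Proof.* Unit weights give the flow of the original equation with $D=M^2$, with time rescaled by $M^2$, so (5.2) applies. Rule (6.1) cancels the factor $M^2$. For large $M$ it therefore gives one fixed flow, which converges by Appendix B.1. ∎

The trace rule can also be harmful. Let $\Omega$ be the sector $\{0<r<1,\ 0<\theta<3\pi/2\}$ and let $\mathcal O\Subset\Omega$ be a disc. Let $f\ne0$ be a cutoff supported in $\Omega\setminus\overline{\mathcal O}$. Consider the high-contrast problem
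$$
-(1+M\mathbf 1_{\mathcal O})\Delta u=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega.\tag{6.2}
$$
Its solution is the $H^1_0$ solution of $-\Delta u^*=f$, for every $M\ge0$.

**Theorem 6.2.** *Fix a sufficiently small $\delta>0$ and let $M\to\infty$ in (6.2). With unit weights, $T_\delta\le M^{o(1)}$. With the weights (6.1), $T_\delta\ge\exp(cM^{1/4})$.*

*Proof.* See Appendix D. ∎

With unit weights a stable learning rate has order $M^{-2}$. The separation therefore remains exponential if time is measured in units of the learning rate.

Traces measure the size of the operators $\mathcal L$ and $\mathcal B$. Weights that measure the size of the solution operator come with a general guarantee.

**Proposition 6.3.** *Suppose that all $u\in\mathcal H$ satisfy*
$$
\|u-u^*\|^2\le\mathcal C(u):=C_r^2\|\mathcal Lu-f\|^2+C_b^2\|\mathcal Bu-g\|^2.
$$
*Let $u_s$ be trained with $D=C_r^2/C_b^2$. Let $w_t$ be trained with arbitrary, possibly adaptive, weights in $[0,1]$. Then*
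$$
\mathcal C(u_s)\le\mathcal C(w_t)+\max(C_r^2,C_b^2)\big(\|f\|^2+\|g\|^2\big)\frac{t}{2s}.
$$

*Proof.* We have $\mathcal C=C_b^2E_D$. Apply (3.2) with $v=w_t$, and then (3.3). ∎

So these fixed weights match any error bound that an adaptive rule certifies through $\mathcal C$, with polynomial overhead. In Corollary 6.1, $C_r$ scales as $1/M$ and the imbalance is removed. In Theorem 6.2, $C_r$ and $C_b$ can be taken equal and independent of $M$, which gives unit weights.

## 7 Discussion

The discrepancy identified in [1] is a real cause of failure, and its cost can be exponentially larger than the eigenvalues suggest. The cost is set by the regularity of the equation. For interfaces, the failed solution is given by the explicit variational problem (5.1).

Our results concern linear equations, the population loss and zero initial output, with the width sent to infinity first. A finite network may leave the kernel regime before the times considered here, and we do not know whether feature learning then shortens the delay. Theorem 4.1 treats rough potentials but not rough leading coefficients. We do not claim that the exponent in Theorem 6.2 is sharp.

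## A Proof of Theorem 2.1

### A.1 Derivative bounds

All constants are uniform in $x\in K$ and $|v|=1$. Put $A=\frac{2\sqrt2}\pi|v|_x$, which is bounded above and below. Call a smooth Hilbert-valued map $\Phi$ *admissible* if, for every $\varepsilon>0$,
$$
\|\partial_v^j\Phi(x)\|/j!\le C_\varepsilon\big((1+\varepsilon)A\big)^j\sqrt{j!}.
$$
Direct sums of admissible maps are admissible, and by Leibniz's rule so are tensor products. The $L^2$-valued map $z_1(x)=w\cdot x+b$ is admissible.

We show that if $z_h$ is admissible, then so are $\sigma(z_h)$ and $\sigma'(z_h)$. It follows that $z_{h+1}$ is admissible, because it has the same Gram kernel as $(\sigma(z_h),1)$. By induction $\Theta$ has an admissible feature map, which proves (a).

Write $Z_i=\partial_v^iz_h(x)/i!$. Decompose $Z_1=\alpha Z_0+G$ with $G$ independent of $Z_0$, and let $\gamma_h=\operatorname{Var}G$. A direct computation gives $\gamma_1=|v|_x^2$. The process $z_h$ contains an independent standard normal bias, which enters $G$ with coefficient $-\alpha$. Hence $\alpha^2\le\gamma_h$. Since $\sigma'(s)^2(1+s^2)\le1$,
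$$
\gamma_{h+1}\le\operatorname{Var}\partial_vz_{h+1}=\mathbb E\big[\sigma'(Z_0)^2(\alpha^2Z_0^2+\gamma_h)\big]\le\gamma_h.
$$
Thus $\alpha^2\le\gamma_h\le|v|_x^2$ in every layer.

Let $\varphi\in\{\sigma,\sigma'\}$. The Gaussian process $z_h$ is smooth in every $L^p$ with $p<\infty$, and $\varphi$ has bounded derivatives. So the chain rule applies:
$$
\frac{\partial_v^j\varphi(z_h)}{j!}=\sum_{p=1}^j\frac{\varphi^{(p)}(Z_0)}{p!}\sum_{\substack{i_1+\dots+i_p=j\\ i_l\ge1}}Z_{i_1}\cdots Z_{i_p}.
$$
The function $\varphi$ is bounded away from its poles $i\pi(\mathbb Z+\frac12)$. For real $s$, Cauchy's estimate gives
$$
|\varphi^{(p)}(s)|/p!\le C(1+\varepsilon)^p(s^2+\pi^2/4)^{-p/2}.
$$
Consider a term in which $p_1$ indices equal $1$ and the remaining indices $i_1,\dots,i_q$ are at least $2$. Put $j'=j-p_1$. The term is at most
$$
C(1+\varepsilon)^j\big(|\alpha|+2|G|/\pi\big)^{p_1}|Z_{i_1}\cdots Z_{i_q}|.
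$$
We bound its $L^2$ norm by Hölder's inequality, with exponents $2+2\varepsilon$ and $r=(2+2\varepsilon)/\varepsilon$. The $L^l$ norm of a standard normal variable is $(1+o(1))\sqrt{l/e}$, and it is at most $\sqrt l$. Therefore
$$
\big\|(|\alpha|+2|G|/\pi)^{p_1}\big\|_{L^{2+2\varepsilon}}\le C\big((1+\varepsilon)A\big)^{p_1}\sqrt{p_1!},
$$
$$
\|Z_{i_1}\cdots Z_{i_q}\|_{L^r}\le(rq)^{q/2}\prod_l\|Z_{i_l}\|\le C^q\big((1+\varepsilon)A\big)^{j'}\Big(q!\prod_li_l!\Big)^{1/2}.
$$
Since $a!\,b!\le2(a+b-2)!$ for $a,b\ge2$, we have $\prod_li_l!\le2^q(j'-2q+2)!$. Also $p_1!\,q!^2\,(j'-2q+2)!\le(j+2)!$. So the term has $L^2$ norm at most
$$
C(1+\varepsilon)^{2j}A^j\sqrt{(j+2)!}\;\frac{C^q}{\sqrt{q!}}.
$$
A composition of $j$ with $q$ parts of size at least $2$ is determined by the first and last elements of those parts. There are therefore at most $\binom j{2q}$ such terms. Finally $C^q/\sqrt{q!}\le C'\varepsilon^{2q}$ and $\sum_q\binom j{2q}\varepsilon^{2q}\le(1+\varepsilon)^j$. As $\varepsilon$ is arbitrary, $\varphi(z_h)$ is admissible.

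### A.2 Fourier tails

A cutoff is admissible, so $\chi u$ also satisfies the bound in (a). Plancherel's theorem gives
$$
\|\Pi_{\ge n}(\chi u)\|_{H^2}\le C^{j+1}n^{2-j}j!^{3/2}\|u\|_{\mathcal H}\qquad(j\ge2).
$$
Taking $j$ to be a small multiple of $n^{2/3}$ proves the first claim of (b). The same proof works on a torus containing the support of $\chi$.

For (2.1), fix $\eta>0$. Choose finitely many vectors $v$ with $|v|_y=1$ such that $\|\xi\|_y\le(1+\eta)\max_v|\xi\cdot v|$ for all $\xi$. If $\chi$ is supported close enough to $y$, the left side of (2.1) is at most
$$
C\Big(\frac{(1+\eta)^2\,2\sqrt2}{\pi n}\Big)^{2j}j!^3\,\|u\|_{\mathcal H}^2\qquad\text{for every }j.
$$
Take $j=\lfloor\frac12(\pi n)^{2/3}(1+\eta)^{-4/3}\rfloor$. By Stirling's formula the bound is at most $C(j+1)^{3/2}e^{-3j}\|u\|_{\mathcal H}^2$. This gives (2.1) when $\eta$ is small.

### A.3 Construction of $\tilde F$

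Let $k_1(x,x')=\mathbb E[\sigma(w\cdot x+b)\sigma(w\cdot x'+b)]$ and $m_h(x)=\mathbb E\,\sigma'(z_h(x))>0$. A Gaussian average of a bounded function is analytic in the variance. By induction, $\Sigma^{(h)}(x,x)$ and $m_h(x)$ are analytic in $x$. Put $m=\prod_{h=2}^Lm_h$.

The kernel $\dot\Sigma^{(h)}-m_h\otimes m_h$ is a covariance. By the Schur product theorem, $\Theta-(m\otimes m)k_1$ is positive semidefinite. Consequently,
$$
\tilde F(x)=\iint a(w,b)\,\sigma(w\cdot x+b)\,db\,dw\quad\Longrightarrow\quad\|m\tilde F\|_{\mathcal H}^2\le C\iint|a|^2e^{(|w|^2+b^2)/2}\,db\,dw.\tag{A.1}
$$
Representations of this form are classical [14]. We need one with nearly minimal Gaussian norm.

Set $R=(\pi n)^{1/3}$ and $\omega=n/R=R^2/\pi$. Let $\vartheta$ be the convolution of $\mathbf 1_{[-2rR,2rR]}$ with the centered Gaussian density of variance $\tau^2$. The constant $\tau$ is small, and in particular $\tau^{-2}\ge2+1/r$. Define the real function
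$$
\tilde F(x)=(2\pi)^{-d}\int\hat F(\xi)\,e^{i\xi\cdot x}\,\vartheta\big(\xi\cdot(x-y)/\omega\big)\,d\xi.
$$
On the support of $\hat F$, the vector $w=\xi/\omega$ satisfies $|w|^2+(w\cdot y)^2\le R^2$.

If $|x-y|\le r$, the argument of $\vartheta$ lies in $[-rR,rR]$. There $\vartheta-1$ and its derivatives are $O(e^{-r^2R^2/(4\tau^2)})$. Choosing $\tau$ small proves (2.3).

Next write $\vartheta(z)=\int\check\vartheta(s)e^{isz}ds$, where $|\check\vartheta(s)|\le CRe^{-\tau^2s^2/2}$. Then
$$
\tilde F(x)=\int\check\vartheta(s)\,F\big(x+s(x-y)/\omega\big)\,ds.
$$
Splitting this integral at $|s|=\omega/2$ proves (2.4), since $\omega^2\asymp n^{4/3}$.

It remains to prove (2.2). The entire function $\psi_w(z)=e^{i\omega z}\vartheta(z-w\cdot y)$ has Gaussian decay in horizontal strips. For real $z$, integrate $\psi_w(\zeta)\coth(\zeta-z)$ around the strip $|\operatorname{Im}\zeta|\le\pi/2$. Since $\coth(s\pm i\pi/2)=\tanh s$, we obtain
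$$
\psi_w(z)=\int a_w(b)\tanh(z+b)\,db,\qquad a_w(b)=\frac{\psi_w(-b+i\pi/2)-\psi_w(-b-i\pi/2)}{2\pi i}.
$$
So (A.1) applies with $a(w,b)=(\omega/2\pi)^d\hat F(\omega w)a_w(b)$. With $s=(|b+w\cdot y|-2rR)_+$ we have
$$
|a_w(b)|^2\le Ce^{\pi\omega-s^2/\tau^2},\qquad\frac{|w|^2+b^2}2\le\frac{R^2}2+R(2rR+s)+4r^2R^2+s^2.
$$
Now $\pi\omega=R^2$ and $Rs-s^2/r\le rR^2$. Hence
$$
|a_w(b)|^2e^{(|w|^2+b^2)/2}\le C\exp\big((\tfrac32+3r+4r^2)R^2-s^2\big).
$$
Integrate in $b$ and $w$, and use $I(n)=\frac32R^2$. The result is $Cn^Ce^{(1+2r+8r^2/3)I(n)}\|F\|^2$, which implies (2.2). ∎

## B Proof of Theorem 4.1

We use three standard facts.

1. For $s\ge0$, $\|FG\|_{H^s}\le C(\|F\|_\infty\|G\|_{H^s}+\|G\|_\infty\|F\|_{H^s})$ [15, §2.8].
2. Composition with a smooth function vanishing at $0$ preserves bounded subsets of $H^s\cap L^\infty$ [15, §2.8].
3. If $V,f\in G^\kappa$, then solutions of $-\Delta h+Vh=f$ are in $G^\kappa$ in the interior [16].

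By the first fact and elliptic bootstrapping, solutions are locally in $H^{s+2}$ when $V\in H^s\cap L^\infty$ and $f$ is smooth.

### B.1 Upper bounds

We first show that traces of solutions defined near $\overline\Omega$ are dense in $L^2(\partial\Omega)$. Let $B\supset\overline\Omega$ be an open ball, and let $\mathcal G$ be the Dirichlet inverse of $-\Delta+V$ on $B$. Consider the functions $\mathcal G(f+\varphi)$ with $\varphi\in C_c^\infty(B\setminus\overline\Omega)$. Suppose that $\psi$ is orthogonal to the traces of all $\mathcal G\varphi$. Then $w=\mathcal G(\psi\,dS)\in H^1_0(B)$ vanishes outside $\overline\Omega$, so its trace on $\partial\Omega$ is zero. Hence $\int(|\nabla w|^2+Vw^2)=\int_{\partial\Omega}\psi w=0$, and $\psi=0$. This argument only needs $\Omega$ to be Lipschitz.

Choose such a solution $h$ with $\|h-g\|_{L^2(\partial\Omega)}$ less than a small multiple of $\delta$. Let $\chi$ be a cutoff equal to $1$ near $\overline\Omega$ and supported where $\mathcal Lh=f$. Put $F=\chi h/m$. Apply Theorem 2.1(c) to $\Pi_{<n}F$, with $y=0$ and $\Omega\subset B(0,r)$. This gives $v_n\in\mathcal H$ with
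$$
\|v_n-h\|_{H^2(\Omega)}\le C\|\Pi_{\ge n}F\|_{H^2}+Ce^{-\Lambda n^{2/3}},\qquad\|v_n\|_{\mathcal H}^2\le Ce^{C_0n^{2/3}},\tag{B.1}
$$
where $C_0$ does not depend on $\Lambda$.

By (3.2) and (4.2), letting $n\to\infty$ shows that the flow converges to $u^*$ for each fixed $D$. If $n=n(D)$ makes the first bound in (B.1) $o(D^{-1/2})$, the same inequalities give $T_\delta(D)\le CDe^{C_0n^{2/3}}$. The following choices prove all the upper bounds.

- If $V\in G^\kappa$ with $\kappa<3/2$, take $n=(\varepsilon\log D)^{3/2}$ and $\Lambda=1/\varepsilon$, for arbitrary $\varepsilon>0$.
- If $V\in G^\kappa$ with $\kappa\ge3/2$, take $n=C(\log D)^\kappa$.
- If $V\in H^s$ with $s>0$, take $n=D^{1/(2s)}$.

### B.2 Recovering the potential from the trained network

From now on $f=0$. Let $T=T_\delta(D)$. Taking $v=0$ in (3.2) gives $\|\mathcal Lu_T\|\le\|g\|D^{-1/2}$. Let $w\in H^2\cap H^1_0(\Omega)$ solve $\mathcal Lw=\mathcal Lu_T$, so that $\|w\|_{H^2}\le CD^{-1/2}$. Then $h=u_T-w$ is an exact solution, and $\|h-u^*\|\le2\delta$ for large $D$.

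Fix a cutoff $\chi$ supported in $\Omega$ and equal to $1$ near $\operatorname{supp}V$. The maximum principle and Harnack's inequality give $u^*>0$ in $\Omega$. By interior estimates, if $\delta_0$ is small then $c\le h\le C$ on $\operatorname{supp}\chi$, with $c>0$.

Regard $\phi=\chi h+1-\chi$ as a function on a large torus. Then
$$
c\le\phi\le C,\qquad V\phi=\Delta\phi-q,\qquad q=2\nabla\chi\cdot\nabla h+(h-1)\Delta\chi.\tag{B.2}
$$
The function $h$ is harmonic near the support of $\nabla\chi$, so $|\hat q(\xi)|\le Ce^{-c|\xi|^{4/5}}$. Theorem 2.1(b) and (3.3) give
$$
\|\Pi_{\ge n}\phi\|_{H^2}\le CD^{-1/2}+C\sqrt T\,e^{-cn^{2/3}}.\tag{B.3}
$$
These bounds are uniform in $D$. By (B.2) and facts 1 and 2, if $V\in H^s$ then $\phi$ and $1/\phi$ are bounded in $H^{s+2}$, again uniformly in $D$.

### B.3 The lower bound in (iii)

Suppose that $\log T_\delta(D)\le D^\gamma$ for all large $D$, and put $s_1=1/(3\gamma)$. Given a large $n$, choose $D$ so that $D^\gamma$ is a small multiple of $n^{2/3}$. Then (B.2) and (B.3) give $\|\Pi_{\ge n}(V\phi)\|\le Cn^{-s_1}$.

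Let $\Psi$ be a smooth frequency truncation of $V\phi$ that keeps $|\xi|\le n$ and removes $|\xi|\ge2n$. Then $\|\Psi\|_\infty\le C$ and $\|V\phi-\Psi\|\le Cn^{-s_1}$. Write
$$
V=\frac{V\phi-\Psi}\phi+\Psi\,\Pi_{\ge n}\frac1\phi+\Psi\,\Pi_{<n}\frac1\phi.
$$
The last term has frequencies below $3n$. So whenever $V\in H^s$,
$$
\|\Pi_{\ge3n}V\|\le C(n^{-s_1}+n^{-s-2}),
$$
and therefore $s(V)\ge\min(s_1,s+2)$. Starting from $s=0$ and iterating gives $s(V)\ge s_1$. That is, $\gamma\ge1/(3s(V))$, which completes the proof of (iii).

### B.4 Necessity in (ii)

Suppose that $\log T_\delta(D)\le C(\log D)^{2\kappa/3}$, and put $\beta=1/\kappa\le2/3$. By (iii), $V$ is smooth. For real $n\ge n_0$, choose $D$ so that $\log D$ is a small multiple of $n^\beta$, and write $\phi_n,q_n$ for the functions in (B.2). The functions $\phi_n$ and $1/\phi_n$ are bounded in every Sobolev space. From (B.3) and the inequality $\sum|c_\xi|\le(\sum|c_\xi|^2)^{1/4}(\sum|c_\xi|^{2/3})^{3/4}$ we get
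$$
\sum_{|\xi|\ge n}|\widehat{\Delta\phi_n}(\xi)|\le Ce^{-c_1n^\beta}.\tag{B.4}
$$
The functions $\phi_n$ for different $n$ need not be close to each other, so (B.4) does not directly give a Gevrey solution. We use a continuity argument instead.

Call $\omega:[0,\infty)\to[0,\infty)$ a *weight* if it is bounded and nondecreasing, $\omega(s)/s$ is nonincreasing, and $\omega(s)\le s^\beta$. A weight is subadditive, so
$$
\|F\|_\omega=\sum_\xi|\hat F(\xi)|e^{\omega(|\xi|)}
$$
is an algebra norm. Note that $\|q_n\|_\omega\le C$. Put $M_0=\|V\|_0+1$, where $\|\cdot\|_0$ is the norm for $\omega=0$. All constants below are independent of $n$ and of the weight.

*Step 1: if $\|V\|_\omega\le M_0$, then $\|\Delta\phi_n\|_\omega\le C$.* By (B.2), $\|\Delta\phi_n\|_\omega\le M_0\|\phi_n\|_\omega+C$. The frequencies with $|\xi|^2\ge2M_0$ contribute at most $\frac12\|\Delta\phi_n\|_\omega$ to the right side. The others contribute a constant.

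*Step 2: for each $M_1$ there is $N_0$ such that, if $\|\Delta\phi_n\|_\omega\le M_1$ and $\omega(2N_0)\le1$, then $\|V\|_\omega\le C(M_1)$.* Let $p=\Pi_{<N_0}(1/\phi_n)$, so that $\|p\|_\omega\le C$. The function $1-p\,\Pi_{<N_0}\phi_n$ has frequencies below $2N_0$ and unweighted norm $O(1/N_0)$. Also $\|\Pi_{\ge N_0}\phi_n\|_\omega\le M_1/N_0^2$. Hence $\|1-p\phi_n\|_\omega\le1/2$ when $N_0$ is large. A Neumann series gives $\|1/\phi_n\|_\omega\le C$, and the claim follows from $V=(\Delta\phi_n-q_n)/\phi_n$.

*Step 3: improving the bound.* Fix a large $N$ and put $\omega_a(s)=a\min(s,N)^\beta$. We claim that there is $a_0>0$, independent of $N$, such that
$$
0\le a\le a_0\ \text{ and }\ \|V\|_{\omega_a}\le M_0\quad\Longrightarrow\quad\|V\|_{\omega_a}\le M_0-\tfrac12.\tag{B.5}
$$
Assume the left side, with $64a_0\le\min(1,c_1)$. For $n_0\le n\le N$, the function
$$
\tilde\omega(s)=a\min\big\{\max(s^\beta,\,sn^{\beta-1}),\,64n^\beta\big\}
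$$
is a weight. It is at most $64as^\beta$, and it equals $\omega_a$ on $[0,n]$. Step 1 controls the frequencies below $n$, and (B.4) controls the rest. So $\|\Delta\phi_n\|_{\tilde\omega}\le M_1$ for a constant $M_1$ that does not depend on $a_0$. After decreasing $a_0$, Step 2 gives $\|V\|_{\tilde\omega}\le C$.

For $R=64n$ we have $\tilde\omega(R)=64^{1-\beta}aR^\beta\ge4aR^\beta$. So $\sum_{|\xi|\ge R}|\hat V(\xi)|\le Ce^{-4aR^\beta}$. This sum is also at most $CR^{-2}$, because $V$ is smooth. Taking the geometric mean,
$$
\sum_{|\xi|\ge R}|\hat V(\xi)|\le CR^{-1}e^{-2aR^\beta}\qquad(64n_0\le R\le N).
$$
Sum over the dyadic values $R=2^jR_0\le N$. The last value accounts for all higher frequencies, since $\omega_a\le aN^\beta$. We find that the frequencies $|\xi|\ge R_0$ contribute at most $C/R_0$ to $\|V\|_{\omega_a}$. Fix $R_0$ so that this is at most $1/4$. Then decrease $a_0$ so that $e^{a_0R_0^\beta}\|V\|_0\le\|V\|_0+1/4$. This proves (B.5).

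The norm $\|V\|_{\omega_a}$ is continuous in $a$ and equals $M_0-1$ at $a=0$. By (B.5), it is at most $M_0$ at $a=a_0$. Letting $N\to\infty$ gives $\sum|\hat V(\xi)|e^{a_0|\xi|^\beta}<\infty$, so $V\in G^\kappa$. ∎

## C Proof of Theorem 5.1

The proof follows the usual pattern of $\Gamma$-convergence: a lower bound on the residual, and a construction that attains it. By (W1) and (W2), every smooth $u$ satisfies
$$
\|u-U(\mathcal Bu)\|_{L^2(\Omega)}+\|Qu-f_1-J(\mathcal Bu)\|_\Gamma\le C\|\mathcal Lu-f\|.\tag{C.1}
$$
Multiplying $\rho$ by a positive smooth function, we may assume that $\|\nabla\rho\|_x=1$ on $\{\rho=0\}$. Then $dS/|\nabla\rho|=\|\nu\|_x\,dS$ on $\Gamma$, which is the measure in $\|\cdot\|_\Gamma$.

**Lemma C.1.** *Suppose that, along a sequence $n\to\infty$, we have $\|w_n\|_{\mathcal H}^2\le Ce^{I(n)}$, $\|\mathcal Lw_n-f\|\to0$ and $\mathcal Bw_n\rightharpoonup h$ weakly. Then*
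$$
\liminf\,\pi n\|\mathcal Lw_n-f\|^2\ge\|J(h)\|_\Gamma^2.
$$

*Proof.* By (C.1), $w_n$ is bounded in $L^2(\Omega)$, and $Qw_n-f_1\rightharpoonup J(h)$ in $L^2(\Gamma)$.

Let $\zeta$ be real with $\hat\zeta\in C_c^\infty(\{|s|>1\})$. Extend a given function in $C_c^\infty(\Gamma)$ to $\psi\in C_c^\infty(\mathcal N)$, where $\mathcal N\Subset\Omega$ is a thin neighborhood of its support. We take $\mathcal N$ so thin that, on its closure, $p(x,\nabla\rho)\ne0$ and $|s|\,\|\nabla\rho\|_x>1$ for all $s\in\operatorname{supp}\hat\zeta$. We test the residual against $z_n=\psi\,\zeta(n\rho)$.

*The smooth part.* We claim that $\int w_n\psi\,\zeta(n\rho)$ is $O(n^{-\infty})$, meaning $O(n^{-l})$ for every $l$. By a partition of unity, we may assume that $\psi$ is supported near a point $y$, where $|s|\,\|\nabla\rho(x)\|_y\ge1+2\eta$ for a fixed $\eta>0$. Let $\chi$ be a cutoff supported in $\Omega$ near $y$ and equal to $1$ on $\operatorname{supp}\psi$.

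Write $\zeta(n\rho)$ as a superposition of the functions $e^{ins\rho}$. By nonstationary phase, the Fourier transform of $\psi e^{ins\rho}$ is $O(n^{-\infty})$ on $\{\|\xi\|_y\le(1+\eta)n\}$. On the complement, (2.1) with small $\varepsilon$ shows that $\widehat{\chi w_n}$ has norm $O(n^{-\infty})$. Plancherel's theorem proves the claim.

The formal transpose of $P$ sends $z_n$ to a finite sum of terms $n^j\psi_j\zeta^{(j)}(n\rho)$, and the claim applies to each of them. Nonstationary phase also applies to $\int f_0z_n$. Hence $\langle Pw_n-f_0,z_n\rangle=O(n^{-\infty})$. By the coarea formula,
$$
n\langle\mathcal Lw_n-f,z_n\rangle=\int_0^\infty n\,\zeta(ns)\,G_n(s)\,ds+o(1),\qquad G_n(s)=\int_{\rho=s}\psi\,(Qw_n-f_1)\frac{dS}{|\nabla\rho|}.\tag{C.2}
$$

*Equicontinuity of $G_n$.* For $\varphi\in C_c^\infty(\mathcal N)$, let $A_\varphi(s)=\int_{\rho=s}\varphi\,w_n\,dS/|\nabla\rho|$. For each $\varphi$, this is bounded in $L^2(0,\infty)$ uniformly in $n$, and it vanishes for large $s$.

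The function $(P+Q)w_n$ is bounded in $L^2(\Omega\cap\{\rho>0\})$. Testing it against $\varphi$ times a function of $\rho$ gives, on $(0,\infty)$,
$$
\partial_s^kA_{p(x,\nabla\rho)\varphi}=\sum_{j<k}\partial_s^jA_{\varphi_j}+O_{L^2}(1),
$$
with fixed $\varphi_j\in C_c^\infty(\mathcal N)$. Every test function on $\mathcal N$ has the form $p(x,\nabla\rho)\varphi$. Integrate the identity $k$ times from the right. If all $A_\varphi$ are bounded in $H^l(0,\infty)$ for some $l<k$, it follows that they are all bounded in $H^{l+1}(0,\infty)$. So they are bounded in $H^k$. Since $Q$ has order less than $k$, $G_n$ is bounded in $H^1(0,\infty)$.

*Conclusion.* The right side of (C.2) therefore converges to $\langle\psi,J(h)\rangle_\Gamma\int_0^\infty\zeta$. Also $n\|z_n\|^2\to\|\psi\|_\Gamma^2\|\zeta\|^2$. The Cauchy–Schwarz inequality gives
$$
\liminf n\|\mathcal Lw_n-f\|^2\ge\frac{\langle\psi,J(h)\rangle_\Gamma^2}{\|\psi\|_\Gamma^2}\cdot\frac{\big(\int_0^\infty\zeta\big)^2}{\|\zeta\|^2}.
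$$
The supremum of the first factor is $\|J(h)\|_\Gamma^2$. By Plancherel's theorem, the supremum of the second is $\frac1{2\pi}\int_{|s|>1}s^{-2}ds=\frac1\pi$. ∎

**Lemma C.2.** *For $v\in\mathcal S$ and $\varepsilon>0$ there are $v_n\in\mathcal H$ with $\|v_n\|_{\mathcal H}^2\le Ce^{(1+\varepsilon)I(n)}$, $\|\mathcal Bv_n-\mathcal Bv\|=O(1/n)$, and*
$$
\limsup\,\pi n\|\mathcal Lv_n-f\|^2\le(1+\varepsilon)\|J(\mathcal Bv)\|_\Gamma^2.
$$

*Proof.* Fix a small $r>0$. Take a finite smooth partition of unity $\chi_i\ge0$ near $\overline\Omega$, with $\chi_i$ supported in $B(y_i,r/4)$, and put $F_i=\chi_iv/m$. Let $\beta$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1-r]$ and to $0$ on $[1,\infty)$. Let $S_{i,n}$ be the Fourier multiplier $\beta(\|\xi\|_{y_i}/n)$.

Apply Theorem 2.1(c) to $S_{i,n}F_i$ at $y_i$, obtaining $\tilde F_{i,n}$, and set $v_n=m\sum_i\tilde F_{i,n}$. The norm bound follows from (2.2) when $r$ is small. Outside $B(y_i,r/2)$, the function $S_{i,n}F_i$ and its derivatives are $O(n^{-\infty})$. So (2.3) and (2.4) give
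$$
v-v_n=m\sum_i(1-S_{i,n})F_i+O(n^{-\infty})\quad\text{in }C^k(\overline\Omega).
$$
The derivatives of $F_i$ of order less than $k$ are Lipschitz. Hence $v-v_n=O(1/n)$ in $C^{k-1}(\overline\Omega)$. This proves the boundary estimate. It also shows that, up to $O(1/n)$, only the terms with $k$ derivatives on $F_i$ contribute to $\mathcal L(v-v_n)$.

Let $G=\partial^\alpha F_i$ with $|\alpha|=k$. This function is piecewise smooth, with a jump $[G]$ across $\{\rho=0\}$. The operator $S_{i,n}$ is convolution with a rescaled Schwartz function of integral one. Therefore, on $\Omega$,
$$
|(1-S_{i,n})G|\le C/n+C(1+n|\rho|)^{-2}.
$$
Moreover, for $y\in\Gamma$ and $s\ne0$,
$$
(1-S_{i,n})G\,(y+s\nu/n)\to[G](y)\,e_{i,y}(s),\qquad\hat e_{i,y}(\eta)=\frac{1-\beta(|\eta|\,\|\nu\|_{y_i})}{\mathrm i\,\eta}.
$$
Let $p_\alpha$ denote the coefficients of $P$. Since $v\in C^{k-1}$ and $\mathcal Lv=f$, on $\Gamma$ we have
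$$
m\sum_{|\alpha|=k}p_\alpha[\partial^\alpha F_i]=\chi_i[Pv]=-\chi_iJ(\mathcal Bv).
$$
Dominated convergence in normal coordinates gives
$$
n\|\mathcal Lv_n-f\|^2\to\int_\Gamma|J(\mathcal Bv)|^2\,\Big\|\sum_i\chi_i(y)e_{i,y}\Big\|_{L^2(\mathbb R)}^2dS(y).
$$
The Fourier transform of the sum is bounded by $1/|\eta|$, and it vanishes when $|\eta|\,\|\nu\|_y\le1-Cr$. Its squared norm is therefore at most $\|\nu\|_y/(\pi(1-Cr))$. Taking $r$ small finishes the proof. ∎

*Proof of Theorem 5.1.* Define $n$ by $I(n)=\log t$. Then $\mu(D,t)=D/(\pi n)$, and (3.3) gives $\|u_t\|_{\mathcal H}^2\le Ce^{I(n)}$.

(i) Here $n\to\infty$ and $D=O(n)$. Let $v\in\mathcal S$, and apply Lemma C.2 at $n'=(1+2\varepsilon)^{-3/2}n$. Then $\|v_{n'}\|_{\mathcal H}^2\le Ct^{(1+\varepsilon)/(1+2\varepsilon)}$, so the last term of (3.2) is $O(n^{-\infty})$. Letting $\varepsilon\to0$ and using (W2), we obtain
$$
\limsup E_D(u_t)\le\|h_\mu-g\|^2+\mu\|J(h_\mu)\|_\Gamma^2.\tag{C.3}
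$$
In particular, the residual tends to zero and $\mathcal Bu_t$ is bounded. Suppose that $\mathcal Bu_t\rightharpoonup h$ along a subsequence. Lemma C.1 and weak lower semicontinuity give
$$
\liminf D\|\mathcal Lu_t-f\|^2\ge\mu\|J(h)\|_\Gamma^2,\qquad\liminf\|\mathcal Bu_t-g\|^2\ge\|h-g\|^2.
$$
Comparison with (C.3) shows that $h=h_\mu$ and $\|\mathcal Bu_t-g\|\to\|h_\mu-g\|$. So $\mathcal Bu_t\to h_\mu$ strongly, and (C.1) gives $u_t\to U(h_\mu)$.

(ii) Now $E_D(u_t)\le E_D(0)=\|g\|^2$. Put $n''=\max(n,\sqrt D)$. Then $n''\to\infty$ and $n''\|\mathcal Lu_t\|^2\le\|g\|^2n''/D\to0$. By Lemma C.1 applied with $n''$, every weak limit $h$ of $\mathcal Bu_t$ satisfies $J(h)=0$. Hence $\mathcal Bu_t\rightharpoonup0$. Since $\|\mathcal Bu_t-g\|\le\|g\|$, we have $\|\mathcal Bu_t\|^2\le2\langle\mathcal Bu_t,g\rangle\to0$. Now apply (W1).

(iii) Use the construction in (i) with $\mathcal Bv=g$. The squared boundary error is $O(n^{-2})$, so $\limsup\pi nE_D(u_t)\le D\|J(g)\|_\Gamma^2$. In particular, the residual tends to zero and $\mathcal Bu_t\to g$. Lemma C.1 gives the matching lower bound. ∎

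## D Proof of Theorem 6.2

Since $f=0$ on $\mathcal O$, we have $\mathcal Lu-f=-(1+M\mathbf 1_{\mathcal O})(\Delta u+f)$.

*Unit weights.* On a bounded Lipschitz domain, $\|v\|\le C(\|\Delta v\|+\|v\|_{L^2(\partial\Omega)})$ for all $v\in H^1$ with $\Delta v\in L^2$ [17]. Hence $\|u-u^*\|^2\le CE_1(u)$, uniformly in $M$. Use (B.1) with $V=0$, $n=(\varepsilon\log M)^{3/2}$ and $\Lambda=2/\varepsilon$. Then $M\|v_n-h\|_{H^2(\Omega)}\to0$, and (3.2) gives $T_\delta\le CM^{C_0\varepsilon}$ for every $\varepsilon>0$.

*Trace weights.* By Theorem 2.1(c), $\mathcal H$ contains a function that is not harmonic in $\mathcal O$. So $\operatorname{Tr}K_{rr}\ge cM^2$, and (6.1) gives $D\le CM^{-2}$. From $E_D(u_t)\le E_D(0)$ we get, for all $t$,
$$
\|\Delta(u_t-u^*)\|\le\|f\|,\qquad\|u_t\|_{L^2(\partial\Omega)}\le C/M.\tag{D.1}
$$

We use the dual singular function of the corner [18],
$$
S=(r^{-2/3}-r^{2/3})\sin(2\theta/3).
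$$
It is positive, harmonic and square integrable in $\Omega$. It vanishes on $\partial\Omega\setminus\{0\}$ and satisfies $|\nabla S|\le Cr^{-5/3}$. For smooth $u$, apply Green's formula to $S$ and $u-u(0)$ outside a disc of radius $\varepsilon$ about the corner. The small arc contributes $O(\varepsilon^{1/3})$. Therefore
$$
\Big|\int_\Omega S\,\Delta u\Big|=\Big|\int_{\partial\Omega}(u-u(0))\,\partial_\nu S\Big|\le C\Big(\|u\|_{L^2(\partial\Omega)}+\max_e\big\|u|_e\big\|_{C^1}\Big),
$$
where $e$ runs over the two straight edges.

Divide each edge into intervals of length comparable to $j^{-1/2}$, with a small constant. By Theorem 2.1(a), on each interval $u_t$ differs from its Taylor polynomial of degree $j$ by at most $C2^{-j}\|u_t\|_{\mathcal H}$ in $C^1$. On such an interval, the inequalities of Markov and Nikolskii bound the $C^1$ norm of a polynomial of degree $j$ by $Cj^4$ times its $L^2$ norm. With (3.3) and (D.1), this gives
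$$
\Big|\int_\Omega S\,\Delta u_t\Big|\le Cj^4\big(M^{-1}+2^{-j}\sqrt t\big).
$$

Put $a=\int Sf>0$ and $j=\lfloor c_2M^{1/4}\rfloor$, with $c_2$ small. For large $M$ and all $t\le2^j$, the right side is at most $a/2$. Hence $\int S\,\Delta(u_t-u^*)\ge a/2$. Choose $\varphi\in C_c^\infty(\Omega)$ with $\|S-\varphi\|\,\|f\|\le a/4$. By (D.1),
$$
\int_\Omega(u_t-u^*)\,\Delta\varphi\ge a/4.
$$
Thus $\|u_t-u^*\|\ge a/(4\|\Delta\varphi\|)$ for all $t\le2^j$. This lower bound does not depend on $M$, so $T_\delta\ge\exp(cM^{1/4})$ for every smaller $\delta$. ∎
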